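# How the weight in a weighted utility affects the optimal investment of a DC pension plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DC pension manager with a minimum guarantee invests in a Black–Scholes market and maximizes a weighted sum of an S-shaped utility and a concave utility. Dong, Zhang, Hua and Yin found numerically that more weight on the S-shaped part makes the manager more conservative. We determine how far this finding extends in their model. For every pair of utilities it is reversed close to the guarantee. If the S-shaped utility is the more risk averse one over gains, then a marginal increase of an interior weight lowers the stock holding exactly above one critical funding level. We construct examples, all satisfying this condition, which show that the result is sharp. At a given date and on any compact interval of interior weights, the critical level can be uniformly close to any continuous function lying above the guarantee. At a given date and funding level, the stock holding can be uniformly close to any positive continuous function on such an interval.

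**Keywords:** DC pension plan, weighted utility, comparative statics, single crossing, concavification.

## 1. Introduction

The retirement income of a member of a defined contribution (DC) pension plan depends on how the fund is invested, and hence on the manager's objective. Many studies use the S-shaped utility of Tversky and Kahneman (1992), see Berkelaar et al. (2004) and Dong and Zheng (2019). The resulting problems are solved by concavification, as in Carpenter (2000). Liang et al. (2021) give a general portfolio formula, which shows that affine pieces of the concave envelope generate risk taking.

Dong et al. (2021) combine an S-shaped utility $U_1$ and a concave utility $U_2$ into $aU_1+(1-a)U_2$ and solve the problem under a portfolio insurance (PI) constraint. From computations with power utilities they conclude that a larger $a$ leads to a more conservative strategy. They attribute this to risk aversion over gains.

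The known comparison theorems do not decide when this conclusion holds. Xia (2011) and Dybvig and Wang (2012) compare two concave utilities whose risk aversions are ordered everywhere. Källblad and Zariphopoulou (2017) reprove Xia's comparison and use zero counting to show that an S-shaped risk tolerance keeps its shape over time. Aliyev (2026) shows, for a weighted sum of concave utilities, that making one of them more risk averse can increase risk taking. In our problem the weight adds risk seeking in one region and risk aversion in another.

The contribution of this paper is a threshold theorem and two matching constructions. Suppose that $U_1$ is more risk averse than $U_2$ over gains, and fix a date before retirement.

1. For each $a\in(0,1)$, the stock holding increases with $a$ below a critical funding level and decreases with $a$ above it (Proposition 3.3).
2. On any compact interval in $(0,1)$, every continuous function lying above the guarantee is a uniform limit of such critical levels (Proposition 4.4).
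3. At any fixed funding level, however high, every positive continuous function on such an interval is a uniform limit of optimal stock holdings (Proposition 4.5).

The last two statements hold in every market and for every guarantee and reference point. They are in the spirit of the Sonnenschein–Mantel–Debreu theorem, see Debreu (1974), although the proofs are unrelated. The utilities we construct satisfy all the assumptions of Dong et al. (2021), including positive third derivatives, but they are not power functions. We know of no earlier result of this kind for the weight.

Section 2 recalls the model and its solution. Section 3 proves the threshold theorem, Section 4 gives the examples, and Section 5 concludes. The longer proofs are in the appendix.

## 2. The model

The market consists of a bond with interest rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $W$. Put $\vartheta=(\mu-r)/\sigma$. The pricing kernel is $\xi(t)=e^{-(r+\vartheta^2/2)t-\vartheta W(t)}$. If contributions arrive at rate $c$ and the amount $\pi(t)$ is held in the stock, then

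$$dX(t)=(rX(t)+c)\,dt+\pi(t)\sigma\,(dW(t)+\vartheta\,dt).$$

A strategy is admissible if it is progressively measurable and a.s. square integrable, $X$ is bounded below, and $X(T)\ge L$. Here $T$ is the retirement date and $L>0$ is the guarantee. With $H(t)=\frac cr(1-e^{-r(T-t)})$, we describe the fund by its *surplus*

$$y=e^{r(T-t)}(X(t)+H(t))-L>0.$$

The *funding level* $L+y$ is the retirement wealth obtained by holding only the bond. Let $\theta>L$ be the reference point.

**Definition 2.1.** *A utility pair consists of continuous functions $U_1,U_2$ on $[L,\infty)$ with the following properties.*

1. *$U_1$ is $C^3$ on $[L,\theta)\cup(\theta,\infty)$, with $U_1'>0$ and $U_1'''>0$. It is strictly convex below $\theta$ and strictly concave above $\theta$. Moreover $U_1'(\theta\pm)=\infty$ and $U_1''(\theta\mp)=\pm\infty$.*
2. *$U_2$ is $C^3$ on $[L,\infty)$, with $U_2'>0$, $U_2''<0$ and $U_2'''>0$.*
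3. *For $i=1,2$, $U_i(\infty)=\infty$, $U_i'(\infty)=0$ and $\lim_{w\to\infty}wU_i'(w)/U_i(w)<1$.*

These are the assumptions of Dong et al. (2021), with derivatives taken to be finite at $L$. We express their explanation, risk aversion over gains, by the condition

$$-\frac{U_1''(w)}{U_1'(w)}>-\frac{U_2''(w)}{U_2'(w)},\qquad w>\theta. \tag{G}$$

Equivalently, $\rho=U_1'/U_2'$ has a negative derivative on $(\theta,\infty)$. In their example, $U_1(w)=(w-\theta)^{\gamma_2}$ over gains and $U_2(w)=w^p$, so (G) holds if and only if $\gamma_2\le p$.

For $a\in(0,1)$, put $\lambda=a/(1-a)$. The manager maximizes $E[V_\lambda(X(T))]$, where $V_\lambda=U_2+\lambda U_1$.

We use the solution in Propositions 3.3 and 3.4 of Dong et al. (2021). There are points $L\le z_1<\theta<z_2$, depending on $\lambda$, such that the concave envelope $V_\lambda^c$ is affine on $[z_1,z_2]$, with slope $m=m(\lambda)$, and exceeds $V_\lambda$ on $(z_1,z_2)$. Elsewhere it equals $V_\lambda$ and is strictly concave. Its derivative $h=h_\lambda$ is continuous. The optimal terminal wealth is

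$$X(T)=L+\int_L^\infty \mathbf 1_{\{h(w)>\beta\xi(T)\}}\,dw, \tag{2.1}$$

where $\beta$ is determined by the budget constraint.

Fix $t<T$ and let $s=\vartheta\sqrt{T-t}$. Given $\mathcal F_t$, the risk-neutral law of $\log(\beta\xi(T))$ is normal with variance $s^2$ and mean $b=\log(\beta\xi(t))-r(T-t)+s^2/2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set

$$g=\log h,\qquad K=\frac1s\varphi\Big(\frac{g-b}{s}\Big),$$

$$F(\lambda,b)=\int_L^\infty\Phi\Big(\frac{g-b}{s}\Big)dw,\qquad R(\lambda,b)=-F_b=\int_L^\infty K\,dw.$$

Pricing (2.1) and applying Itô's formula gives the surplus and the optimal stock holding:

$$y=F(\lambda,b),\qquad \pi(a,t,y)=\frac{\vartheta}{\sigma}e^{-r(T-t)}R(\lambda,b). \tag{2.2}$$

Since $F(\lambda,\cdot)$ decreases strictly from $\infty$ to $0$, the first equation determines $b$.

## 3. Optimal trading strategy as a function of the weight

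Define

$$q(w)=\begin{cases}\dfrac{U_1(z_2)-U_1(z_1)}{m\,(z_2-z_1)},& w\in[z_1,z_2],\\[2mm] \dfrac{U_1'(w)}{V_\lambda'(w)},&\text{otherwise.}\end{cases}$$

Then $0<q<1/\lambda$. Let $\nu$ be the probability measure $K\,dw/R$, and put $\bar q(b)=\int q\,d\nu$.

**Lemma 3.1.** *The functions $F$ and $R$ are $C^1$ in $(\lambda,b)$. At fixed $(t,y)$,*

$$\partial_\lambda\log\pi=-\frac{\operatorname{Cov}_\nu(g,q)}{s^2}=-\bar q'(b). \tag{3.1}$$

*Proof.* See Appendix. □

**Lemma 3.2.** *The function $q$ is nondecreasing on $[L,z_2]$, and $q(z_2)<q(z_2+)$. Under (G), it is strictly decreasing on $(z_2,\infty)$.*

*Proof.* Outside $[z_1,z_2]$ we have $q=\rho/(1+\lambda\rho)$. The ratio $\rho$ increases below $\theta$, and under (G) it decreases above $\theta$.

Also $\lambda q=1-U_2'/h$ outside $[z_1,z_2]$. On that interval the same formula holds with $U_2'$ replaced by its average over the interval. This average lies strictly between $U_2'(z_2)$ and $U_2'(z_1)$, and $h$ is continuous. Hence $q$ jumps upwards at $z_2$, and also at $z_1$ if $z_1>L$. □

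**Proposition 3.3.** *Let $(U_1,U_2)$ be a utility pair, $a\in(0,1)$ and $t<T$.*

*(i) We have $\partial_a\pi(a,t,y)>0$ for all sufficiently small $y$.*

*(ii) Under (G), there is $y^*(a,t)\in(0,\infty)$, continuous in $a$, such that $\partial_a\pi>0$ for $y<y^*(a,t)$ and $\partial_a\pi<0$ for $y>y^*(a,t)$.*

*(iii) Under (G), $L+y^*(a,t)\to z_2>\theta$ as $t\uparrow T$.*

*Proof.* See Appendix. The uniqueness in (ii) is a variation diminishing argument, see Karlin (1968). □

**Remark 3.4.** Apart from its strictness, (G) is necessary for (ii) to hold at all weights and dates. Suppose that $\rho$ is not nonincreasing on $(\theta,\infty)$. Since $\rho(\theta+)=\infty$, there are $\theta<w_0<w_1<w_2$ with $\rho(w_0)>\rho(w_1)<\rho(w_2)$. For small $\lambda$ we have $V_\lambda'(w_0)<U_2'(\theta)\le m$, so $z_2<w_0$.

By (6.3) below, for $t$ near $T$, the value of $\bar q$ falls and then rises as $L+y$ passes through these three points. By (3.1), $\partial_a\pi$ is negative at some surplus and positive at a larger one.

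## 4. Examples with prescribed behavior

The examples have two parts. The first is a bounded payoff whose cost falls as the weight rises. The second is a continuum of bets on very good states. The weight selects one of these bets, and (G) forces a larger weight to select a less leveraged one. The stock holding is then roughly the product of an increasing stake and a decreasing leverage, and such a product can have any shape.

Fix $t<T$, a compact interval $J$ of values of $\lambda$, and $0<u_0<u_1$ with $J\subset(u_0,u_1)$. Fix also $M>0$ and a smooth function $k:[u_0,u_1]\to(0,\infty)$ with $k'<0$. Put

$$\kappa_0=k(u_1),\qquad \delta_0=e^{-Mu_1}/(2+2Mu_1).$$

Choose a smooth map $u:[\kappa_0,\infty)\to[u_0,u_1]$ that equals $k^{-1}$ near $k(J)$, with $u'<0$ and with $u',u''$ bounded.

The parameters of the construction are

$$\ell,\eta>0,\qquad \alpha,\gamma\in[0,1],\qquad \delta\in(0,\delta_0],\qquad N=n\delta\ge1,\qquad \zeta\in[1/n,1].$$

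Let $\Lambda(u)=1+\alpha u+\delta e^{Mu}$. Then $\Lambda-u\Lambda'\in[\frac12,\frac32]$ on $[u_0,u_1]$. Introduce a coordinate $\kappa\ge\kappa_0$ on $[L,\infty)$ by

$$w=L+\frac{\zeta\sqrt N}{n}\Big(e^{s^2n^2\kappa^2/2}-e^{s^2n^2\kappa_0^2/2}\Big). \tag{4.1}$$

With $u=u(\kappa)$ and $\omega(w)=(1+e^{-n^3}w)^{-1/2}$, set

$$A(w)=e^{-s^2n\kappa}\big(\Lambda(u)-u\Lambda'(u)\big)\omega(w),\qquad B(w)=e^{-s^2n\kappa}\Lambda'(u)\,\omega(w).$$

Let $\psi(v)=ve^{-1/v}$ for $v>0$ and $\psi(v)=0$ otherwise. This function is smooth, nondecreasing and convex. Put

$$\Psi(w)=\psi\Big(\frac{L+\ell-w}{\eta}\Big),\qquad \chi(w)=\begin{cases}(\theta-w)^{-1/2},&w<\theta,\\ \psi(\theta+1-w)(w-\theta)^{-1/2},&w>\theta.\end{cases}$$

Define $U_1,U_2$ by $U_i(L)=0$ and

$$U_1'(w)=(B+\gamma\Psi)(w\vee\theta)\,\big(1+e^{-n}\chi(w)\big),\qquad U_2'(w)=A(w)+\Psi(w). \tag{4.2}$$

**Lemma 4.1.** *Fix $\ell$ and $\eta$. For all large $n$, uniformly in the other parameters, (4.2) defines a utility pair. It satisfies (G) if $L+\ell\le\theta$, or if $\Lambda'<\gamma(\Lambda-u\Lambda')$ on $[u_0,u_1]$.*

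*Proof.* See Appendix. □

Fix $\bar w\ge\theta+1+\ell$. Write $F=F_-+F_+$ and $R=R_-+R_+$ for the contributions of $[L,\bar w]$ and $(\bar w,\infty)$.

**Lemma 4.2.** *Fix $\ell$ and $\eta$, and let $n\to\infty$ with $\lambda\in J$ and $b$ bounded. Then $z_2\le\bar w$. For some $c_0>0$, replacing $h$ by*

$$h^0(w)=\Psi(w)+\lambda\gamma\Psi(w\vee\theta)$$

*changes $F_-$ and $R_-$ by $O(e^{-c_0n})$. If $\gamma=0$, then also $\int_L^{\bar w}q(1+|g|)K\,dw=O(e^{-c_0n})$.*

*Proof.* We have $V_\lambda'\ge V_\lambda'(\bar w)$ to the left of $\bar w$, and the reverse inequality to the right. The tangent at $\bar w$ therefore lies above $V_\lambda$, so $z_2\le\bar w$.

The function $h^0$ is nonincreasing and $V_\lambda'\ge h^0$. For $w\in(z_1,z_2]$ this gives

$$m\ge\frac{V_\lambda(w)-V_\lambda(z_1)}{w-z_1}\ge h^0(w).$$

Hence $h\ge h^0$ everywhere. Since $A,B=O(e^{-s^2n\kappa_0})$,

$$\int_L^{\bar w}|h-h^0|\,dw=\int_L^{\bar w}(V_\lambda'-h^0)\,dw=O(e^{-c_0n}).$$

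The integrands of $F$ and $R$ are Lipschitz functions of $h\in[0,\infty)$, uniformly for bounded $b$. This proves the second claim.

Finally, $(1+|g|)K$ is at most a constant times $h$, and $\int_L^{\bar w}qh\,dw=U_1(\bar w)$. The latter is $O(e^{-c_0n})$ when $\gamma=0$. □

From now on, $k$, $\Lambda$ and their derivatives are evaluated at $\lambda$ unless another argument is shown. Write

$$b=\log\Lambda+\frac\tau n,\qquad \Sigma=\frac{\Lambda k'^2}{kM^2e^{M\lambda}},\qquad \Gamma=s\sqrt\Sigma,$$

$$\hat g=g-b+s^2nk,\qquad \hat q=q-\Lambda'/\Lambda.$$

The quantity $\Gamma$ is bounded above and away from zero, uniformly in $\lambda\in J$ and in the parameters. Let $\nu_+$ be $\nu$ conditioned on $(\bar w,\infty)$.

**Lemma 4.3.** *Fix $\bar w$ and let $N\to\infty$. Uniformly in $\lambda\in J$, bounded $\tau$ and the other parameters,*

$$F_+/\zeta=\Gamma e^{-\tau k}+o(1),\qquad R_+/(n\zeta)=k\Gamma e^{-\tau k}+o(1), \tag{4.3}$$

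$$\int\hat g\,d\nu_+=o\Big(\frac n{\sqrt N}\Big),\quad \int\hat q\,d\nu_+=o\Big(\frac{\sqrt N}{n}\Big),\quad \int\hat g\hat q\,d\nu_+=-s^2\frac{k'}{k}+o(1). \tag{4.4}$$

*Proof.* See Appendix. □

We can now prove the main results. In both, the market, $L$ and $\theta$ are arbitrary and fixed.

**Proposition 4.4.** *Let $t<T$, let $I\subset(0,1)$ be a compact interval, let $f:I\to(0,\infty)$ be continuous, and let $\varepsilon>0$. There is a utility pair satisfying (G) such that*

$$|y^*(a,t)-f(a)|<\varepsilon\qquad\text{for all }a\in I.$$

*Proof.* Regard $f$ as a function of $\lambda\in J$. By approximation we may assume that it is a polynomial, positive on $[u_0,u_1]$. Choose $0<\ell<\min(\theta-L,\min f)$, and reduce $\varepsilon$ so that $f-\varepsilon>\ell$. Take

$$M=\eta=\zeta=1,\qquad \alpha=\gamma=0,\qquad \delta=\delta_0.$$

Define

$$\underline y(\lambda)=\int_L^{L+\ell}\Phi\Big(\frac{\log(\Psi/\Lambda)}{s}\Big)dw,\qquad R^0(\lambda)=\int_L^{L+\ell}\frac1s\varphi\Big(\frac{\log(\Psi/\Lambda)}{s}\Big)dw.$$

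Then $0<\underline y<\ell$ and $\underline y'=-R^0\Lambda'/\Lambda<0$. Choose $k>0$ with

$$\frac{k'}{k}=\frac{\underline y'}{f-\underline y}<0.$$

By Lemma 4.1, we obtain utility pairs satisfying (G) for all large $n$.

Let $y=f(\lambda)\pm\varepsilon$ and $n\to\infty$. All limits below are uniform on $J$. For bounded $\tau$, Lemmas 4.2 and 4.3 give $F=\underline y+\Gamma e^{-\tau k}+o(1)$. Since $F$ is monotone in $\tau$, the solution of $F=y$ has bounded $\tau$ and satisfies $\Gamma e^{-\tau k}\to y-\underline y$. Therefore

$$\frac Rn\to k(y-\underline y),\qquad n\,\nu([L,\bar w])\to\frac{R^0}{k(y-\underline y)}.$$

On $[L,\bar w]$, the function $|g-b|K$ is bounded, and the terms containing $q$ are exponentially small by Lemma 4.2. Thus the $\nu$-integrals of $\hat g$ and $\hat q$ over this interval are $O(1)$ and $O(1/n)$, and

$$\int_L^{\bar w}\hat g\hat q\,d\nu=-s^2nk\frac{\Lambda'}{\Lambda}\,\nu([L,\bar w])+o(1)\to\frac{s^2\underline y'}{y-\underline y}.$$

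Together with (4.4), these estimates give $\int\hat g\,d\nu\int\hat q\,d\nu\to0$. By (3.1),

$$\partial_\lambda\log\pi\to\frac{k'}{k}-\frac{\underline y'}{y-\underline y}=\underline y'\Big(\frac1{f-\underline y}-\frac1{y-\underline y}\Big).$$

The limit is positive at $y=f-\varepsilon$ and negative at $y=f+\varepsilon$, and it is bounded away from zero on $J$. For large $n$, Proposition 3.3(ii) places $y^*$ strictly between these two values. □

**Proposition 4.5.** *Let $t$, $I$, $f$ and $\varepsilon$ be as in Proposition 4.4, and let $y>0$. There is a utility pair satisfying (G) such that*

$$|\pi(a,t,y)-f(a)|<\varepsilon\qquad\text{for all }a\in I.$$

*Proof.* By (2.2), it suffices to make $R$ approximate a polynomial $f(\lambda)$ that is positive on $[u_0,u_1]$. Choose $M>0$ so large that $k=fe^{-M\lambda}$ has $k'<0$. Fix $\tau_0$ so that, on $J$ and for all parameters,

$$\Gamma e^{-\tau_0k}\le\tfrac12e^{M\lambda},\qquad \Gamma e^{\tau_0k}\ge2e^{M\lambda}.$$

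For small $\eta$, choose $\ell$ so that

$$\int_L^{L+\ell}\Phi\Big(\frac{\log\Psi}{s}\Big)dw=y.$$

Put $K_0=s^{-1}\varphi(s^{-1}\log\Psi)$ and $R_0=\int_L^{L+\ell}K_0\,dw$. The substitution $v=(L+\ell-w)/\eta$, together with $\psi(v)\sim v$ at infinity, shows that such an $\ell$ exists, that $\ell=y+O(\eta)$, and that $R_0=O(\eta)$. We may therefore fix $\bar w=\theta+y+2$.

On $[L,L+\ell)$, let $\varrho(w)=\Psi(w\vee\theta)/\Psi(w)$. Then $0\le\varrho\le1$, and $\varrho<1$ below $\theta$. Hence

$$q_0:=\frac1{R_0}\int_L^{L+\ell}\varrho K_0\,dw<1.$$

Take

$$\zeta=\frac1n,\qquad \delta=\frac1{nR_0},\qquad \gamma=\frac{2Me^{Mu_1}}{1-q_0}\,\delta,\qquad \alpha=q_0\gamma.$$

First keep $\eta$ fixed and let $n\to\infty$. Then $\alpha,\gamma,\delta=O(1/n)$, and

$$\frac{\Lambda'(u)}{\Lambda(u)-u\Lambda'(u)}\le\frac{1+q_0}{2}\,\gamma\,\big(1+O(1/n)\big)<\gamma.$$

By Lemma 4.1, we obtain a utility pair satisfying (G) for large $n$.

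For $|\tau|\le\tau_0$ we have $b=\alpha\lambda+\delta e^{M\lambda}+\tau/n+O(n^{-2})$. Also $\log h^0=\log\Psi+\log(1+\lambda\gamma\varrho)$. Lemma 4.2 and Taylor's formula give

$$F_-=y+R_0(q_0\gamma\lambda-b)+O(n^{-2}).$$

Consequently,

$$n(y-F_-)=e^{M\lambda}+R_0\tau+O(1/n),\qquad R_-=R_0+O(1/n). \tag{4.5}$$

The constants here depend on $\eta$. Choose $n=n(\eta)$ so large that all the preceding requirements hold and both errors in (4.5) are at most $\eta$.

Now let $\eta\to0$. Then $R_0\to0$ and $N=1/R_0\to\infty$. By (4.3) and (4.5), uniformly for $\lambda\in J$ and $|\tau|\le\tau_0$,

$$n(F-y)=\Gamma e^{-\tau k}-e^{M\lambda}+o(1),\qquad R=k\Gamma e^{-\tau k}+o(1).$$

By the choice of $\tau_0$, the solution of $F=y$ has $|\tau|\le\tau_0$ for small $\eta$. At that solution, $R=ke^{M\lambda}+o(1)=f+o(1)$. □

**Remark 4.6.** The benchmark fund of Dong et al. (2021) has initial funding level about $143.7$, well above $\theta=100$. For this fund, Proposition 4.5 gives a pair satisfying (G) whose initial stock holding is within $0.01$ of $10+9\sin(100a)$ for all $a\in[0.01,0.99]$. This does not contradict their table, which concerns one pair of power utilities.

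Such reversals need not be confined to one funding level. Given $0<y_1<y_2$, apply Proposition 4.4 to a function that oscillates between $y_1/2$ and $2y_2$. The stock holding then changes direction any prescribed number of times, simultaneously for all $y\in[y_1,y_2]$.

## 5. Conclusions

Under (G), a marginal increase of the weight on the reference point lowers the stock holding exactly when the fund is above a critical level. Near retirement this level exceeds the reference point. At a fixed date, and up to uniform approximation on compact intervals of interior weights, the critical surplus is restricted only by positivity and continuity. The same is true of the stock holding at a fixed funding level. Risk aversion over gains therefore does not by itself make the strategy monotone in the weight, even for a very well funded plan.

Our examples depend on the chosen date and are nearly risk neutral over a wide range of large gains. We have not determined how often the direction can change for power utilities, or whether the critical level can be prescribed at several dates at once.

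## 6. Appendix

**The proof of Lemma 3.1**

*Proof.* Let $S_\lambda(x,x')$ be the slope of the chord of $V_\lambda$ between $x$ and $x'$. The description of the envelope in Section 2 gives

$$h_\lambda(w)=\inf_{L\le x<w}\ \sup_{x'>w}S_\lambda(x,x'),\qquad w>L.$$

Each $S_\lambda$ increases in $\lambda$, and each $S_\lambda/\lambda$ decreases. Hence $g$ is 1-Lipschitz in $\log\lambda$.

The conditions $h_\lambda(w)\ne h_\lambda(\theta)$ and $V_\lambda^c(w)>V_\lambda(w)$ are therefore open in $\lambda$. They are equivalent to $w\notin[z_1,z_2]$ and $w\in(z_1,z_2)$, respectively. Thus $z_1$ and $z_2$ are continuous in $\lambda$.

For $x<\theta<x'$ we have $S_\lambda(z_1,x')\le m(\lambda)\le S_\lambda(x,z_2)$. If $\tilde z_1,\tilde z_2$ belong to another value $\tilde\lambda$, then

$$(S_{\tilde\lambda}-S_\lambda)(\tilde z_1,z_2)\le m(\tilde\lambda)-m(\lambda)\le(S_{\tilde\lambda}-S_\lambda)(z_1,\tilde z_2).$$

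It follows that $m'=(U_1(z_2)-U_1(z_1))/(z_2-z_1)$. So $\partial_\lambda g=q$ for $w\ne z_1,z_2$, and $q$ is continuous in $\lambda$ at these points.

By Definition 2.1(3), $h(w)\le Cw^{-c_1}$ for some $c_1>0$, locally uniformly in $\lambda$. The integrands of $F$ and $R$, and their derivatives in $g$ and $b$, decay faster than any power of $h$. Dominated convergence shows that $F$ and $R$ are $C^1$, with

$$F_\lambda=R\bar q,\qquad R_b=\frac R{s^2}\int(g-b)\,d\nu,\qquad R_\lambda=-\frac R{s^2}\int(g-b)q\,d\nu.$$

At fixed $y$ we have $\partial_\lambda b=\bar q$, which gives the first equality in (3.1). The second follows from

$$\nu(dw)\propto\exp\big(bg/s^2-g^2/(2s^2)\big)\,dw. \tag{6.1}$$

□

**The proof of Proposition 3.3**

*Proof.* (i) Small $y$ corresponds to large $b$. Divide the density in (6.1) by $m^{b/s^2}$. Dominated convergence shows that $\nu([L,z_2])\to1$ as $b\to\infty$, so $\limsup\bar q\le q(z_2)$.

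By Lemma 3.2, there are $w_3>z_2$ and $d>0$ such that $q-\bar q\ge d$ on $(z_2,w_3]$ for all large $b$. Since $q$ is nondecreasing on $[L,z_2]$, there is $w_0=w_0(b)\in[L,z_2]$ with

$$(q-\bar q)(g-g(w_0))\le0\quad\text{on }[L,w_3].$$

On a fixed interval $[w_1,w_2]\subset(z_2,w_3)$, this product is below a negative constant. Beyond $w_3$ it is $O(1+|g|)$. By (6.1),

$$\int_{w_3}^\infty(1+|g|)\,d\nu=o\big(\nu([w_1,w_2])\big).$$

The integral of the product, which is $\operatorname{Cov}_\nu(g,q)$, is therefore negative for large $b$. Now apply (3.1).

(ii) Suppose that $\bar q'(b)=0$. Then $q-\bar q$ is orthogonal in $L^2(\nu)$ to $1$ and to $g$. Differentiating twice using (6.1) gives, for any constants $d_1,d_2$,

$$s^4\bar q''(b)=\int(q-\bar q)(g-d_1)(g-d_2)\,d\nu. \tag{6.2}$$

By Lemma 3.2, the set $\{q>\bar q\}$ is an interval with endpoints $w_1\le z_2<w_2\le\infty$. If $w_2=\infty$, then $(q-\bar q)(g-g(w_1))$ is nonpositive and not a.e. zero, contradicting orthogonality. So $w_2<\infty$.

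With $d_i=g(w_i)$, the integrand in (6.2) is nonpositive, and it is negative beyond $w_2$. Hence $\bar q''(b)<0$. Every critical point of $\bar q$ is thus a strict local maximum, so there is at most one.

As $b\to-\infty$, (6.1) shows that $\nu$ escapes to infinity, so $\bar q\to q(\infty)$. It also shows that $\nu([L,z_2])=o(\nu([z_2+1,z_2+2]))$. Since $q>q(\infty)$ on $(z_2,\infty)$, we get $\bar q>q(\infty)$ for all very negative $b$. Therefore $\bar q'$ is positive somewhere.

Together with (i), this gives a unique $b^*$ such that $\bar q'>0$ for $b<b^*$ and $\bar q'<0$ for $b>b^*$. Set $y^*=F(\lambda,b^*)$. The signs follow from (3.1). Continuity of $y^*$ follows from the strict sign change and the joint continuity of $\partial_a\pi$.

(iii) We claim that, for every utility pair and every fixed $w=L+y>z_1$ with $w\ne z_2$,

$$\bar q(b)\to q(w)\qquad\text{as }s\to0. \tag{6.3}$$

For $b'\ne\log m$, the value $F(\lambda,b')$ tends to the length of $\{g>b'\}$. Hence $b\to g(w)$. If $w>z_2$, then $g$ takes this value only at $w$, and $\nu$ concentrates there.

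If $z_1<w<z_2$, the budget equation gives

$$\Phi\Big(\frac{\log m-b}{s}\Big)\to\frac{w-z_1}{z_2-z_1}\in(0,1).$$

Then $sK$ is bounded away from zero on $[z_1,z_2]$, while its integral over the complement tends to zero. So $\nu([z_1,z_2])\to1$, which proves (6.3).

Now take $z_1<w<z_2<w''$. Under (G), Lemma 3.2 provides $w'\in(z_2,w'')$ with $q(w)<q(w')>q(w'')$. By (ii), $\bar q$ as a function of $y$ increases up to $y^*$ and decreases afterwards. Hence (6.3) gives $w<L+y^*<w''$ for small $s$. □

**The proof of Lemma 4.1**

*Proof.* As functions of $\kappa$, both $\log\Lambda'(u)$ and $\log(\Lambda(u)-u\Lambda'(u))$ have first and second derivatives bounded uniformly in $\alpha$ and $\delta$. For large $n$, the functions $A/\omega$ and $B/\omega$ therefore have negative first and positive second derivatives in $\kappa$.

The same signs hold in $w$, because $\kappa(w)$ is increasing and concave. They are preserved under multiplication by positive, nonincreasing, convex functions. Such functions include $\omega$ and, on $(\theta,\infty)$, $1+e^{-n}\chi$. Since $\Psi$ is nonincreasing and convex, we obtain the required signs for $U_2$, and for $U_1$ above $\theta$. The conditions below and at $\theta$ follow directly from the formula for $\chi$.

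As $w\to\infty$ we have $w\kappa'(w)\to0$, so $wU_i''/U_i'\to-1/2$. Hence $U_i'\to0$, $U_i\to\infty$ and $wU_i'/U_i\to1/2$.

It remains to check (G). On $(\theta,\infty)$,

$$\rho=(1+e^{-n}\chi)\,\frac{B+\gamma\Psi}{A+\Psi}.$$

The ratio $B/A=\Lambda'(u)/(\Lambda(u)-u\Lambda'(u))$ has a positive derivative in $u$, and hence a negative derivative in $w$. If $L+\ell\le\theta$, then $\Psi=0$ on $(\theta,\infty)$ and (G) follows.

In the other case $B/A<\gamma$, and we write

$$\frac{B+\gamma\Psi}{A+\Psi}=\gamma-\frac{\gamma-B/A}{1+\Psi/A}.$$

It suffices to show that $\Psi/A$ is nonincreasing. Since $v\psi'(v)\ge\psi(v)$, we have $-\Psi'/\Psi\ge1/\ell$ on $[L,L+\ell)$. By (4.1), $n\kappa'(w)\to0$ uniformly in $w$, so $A'/A\to0$ uniformly. This proves the claim for large $n$. □

**The proof of Lemma 4.3**

*Proof.* Note that $n\ge N\to\infty$. On $(\bar w,\infty)$ we have $h=A+\lambda B$, which does not involve $\ell$, $\eta$ or $\gamma$. Thus

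$$g-b=-s^2n\kappa-\tilde\Delta,\qquad \tilde\Delta=\Delta+\frac\tau n-\log\omega,$$

where

$$\Delta=-\log\Big(1-\frac\delta\Lambda\big[e^{M\lambda}-e^{Mu}-Me^{Mu}(\lambda-u)\big]\Big).$$

Strict convexity of the exponential and the choice of $u(\kappa)$ give $\Delta\ge c_1\delta\min\{1,(\kappa-k)^2\}$. Here and below, the constants $c_i$ and $C$ are positive and uniform.

Substitute $\kappa=k+v/\sqrt N$. Since $\kappa(\bar w)\to\kappa_0<\min_Jk$, the range of $v$ eventually contains every bounded interval. The factor $e^{s^2n^2\kappa^2/2}$ from (4.1) cancels the leading Gaussian factor in $K$, and we obtain

$$\frac{K\,dw}{n\zeta}=\frac{s\kappa}{\sqrt{2\pi}}\exp\Big(-n\kappa\tilde\Delta-\frac{\tilde\Delta^2}{2s^2}\Big)\,dv. \tag{6.4}$$

For bounded $v$, Taylor's formula gives $n\kappa\Delta=v^2/(2\Sigma)+o(1)$. Also $w\le e^{Cn^2}$, so $n\log\omega\to0$ and $\tilde\Delta\to0$. The density in (6.4) is therefore

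$$\frac{sk}{\sqrt{2\pi}}\,e^{-\tau k}e^{-v^2/(2\Sigma)}+o(1).$$

For all $v$, using $\kappa\ge\kappa_0$,

$$n\kappa\Delta\ge c_2\min\{v^2,\sqrt N|v|\}\ge c_2(|v|-1),\qquad \kappa e^{|\tau|\kappa}\le Ce^{C|v|/\sqrt N}.$$

Since $\log\omega\le0$, the density in (6.4) is at most $Ce^{-c_2|v|/2}$ for large $N$. This bound remains valid after multiplication by $1+|\tilde\Delta|$. Dominated convergence gives the formula for $R_+$. It also shows that, under $\nu_+$, the variable $v$ has mean $o(1)$ and second moment $\Sigma+o(1)$.

Next, $x=(b-g)/s\ge sn\kappa_0/2$, so $\Phi(-x)=(1+o(1))\,sK/x$ uniformly. The factor $ns/x$ is bounded, and it equals $1/k+o(1)$ for bounded $v$. This gives the formula for $F_+$.

Finally, on $(\bar w,\infty)$,

$$q=\frac{\Lambda'(u)}{\Lambda(u)+(\lambda-u)\Lambda'(u)},\qquad \frac{\partial q}{\partial u}=\frac{\Lambda(u)\Lambda''(u)}{(\Lambda(u)+(\lambda-u)\Lambda'(u))^2}=O(\delta).$$

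For bounded $v$, it follows that

$$\frac{\sqrt N}{n}\hat g=-s^2v+o(1),\qquad \frac n{\sqrt N}\hat q=\frac{M^2e^{M\lambda}}{\Lambda k'}\,v+o(1).$$

For all $v$, the two left-hand sides are bounded in absolute value by $C(|v|+|\tilde\Delta|)$ and $C|v|$. By the same domination, their means tend to zero, and the mean of their product is

$$-s^2\Sigma\,\frac{M^2e^{M\lambda}}{\Lambda k'}+o(1)=-s^2\frac{k'}{k}+o(1).$$

This proves (4.4). □

## References

[1] A. Aliyev, *Portfolio choice of spouses with heterogeneous risk preferences over shared household consumption*, arXiv:2608.12411 (2026).

[2] A. B. Berkelaar, R. Kouwenberg, T. Post, *Optimal portfolio choice under loss aversion*, Rev. Econ. Stat., 86 (2004), 973-987.

[3] J. N. Carpenter, *Does option compensation increase managerial risk appetite?* J. Financ., 55 (2000), 2311-2331.

[4] G. Debreu, *Excess demand functions*, J. Math. Econom., 1 (1974), 15-21.

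[5] Y. Dong, Y. Zhang, C. Hua, Z. Yin, *Optimal investment of DC pension plan based on a weighted utility*, accepted for publication (2021).

[6] Y. Dong, H. Zheng, *Optimal investment of DC pension plan under short-selling constraints and portfolio insurance*, Insur. Math. Econom., 85 (2019), 47-59.

[7] P. H. Dybvig, Y. Wang, *Increases in risk aversion and the distribution of portfolio payoffs*, J. Econom. Theor., 147 (2012), 1222-1246.

[8] S. Källblad, T. Zariphopoulou, *On the Black's equation for the risk tolerance function*, arXiv:1705.07472 (2017).

[9] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[10] Z. Liang, Y. Liu, M. Ma, *A unified formula of the optimal portfolio for piecewise hyperbolic absolute risk aversion utilities*, arXiv:2107.06460 (2021).

[11] A. Tversky, D. Kahneman, *Advances in prospect theory: cumulative representation of uncertainty*, J. Risk Uncertain., 5 (1992), 297-323.

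[12] J. Xia, *Risk aversion and portfolio selection in a continuous-time model*, SIAM J. Control Optim., 49 (2011), 1916-1937.
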